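# Sharp sampling rates for consistent ℓ¹ reconstruction: Walsh coefficients need N log log N Fourier samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the consistent approach to generalized sampling, in which one minimizes the $\ell^1$ norm of the coefficients subject to agreement with $M$ consecutive Fourier samples. Poon proved that $O(N)$ samples recover $N$ coefficients in a smooth wavelet basis. Under weaker hypotheses she obtained the bound $O(N^{1+1/(2\alpha-1)})$, by an argument that uses only the multiresolution spaces.

We show that a linear rate does not follow from these spaces alone. The first $N=2^R$ Walsh functions span the same space as the first $N$ Haar wavelets. For every sampling density $\epsilon\in(0,1]$, we prove that recovering all their linear combinations takes $(2/\pi^2+o(1))\lambda N\ln\ln N$ samples, where $\lambda=\sin(\pi\epsilon/2)/\epsilon$. An $\ell^1$ error bound with a fixed constant $C\ge4$ takes asymptotically twice as many. These are the first two of an infinite sequence of thresholds. We also show that, for $\epsilon=1$, the exponent $1+1/(2\alpha-1)$ is attained by an orthonormal basis adapted to the periodic splines of order $\alpha$.

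*Keywords:* Generalized sampling, $\ell^1$ minimization, Walsh functions, null space property

*MSC:* 94A20, 42C10, 42C40, 30D15

## 1 Introduction

A function $f\in L^2[0,1]$ is determined by the values of its Fourier transform on any grid at least as fine as the Nyquist grid. In practice one has only finitely many values,

$$\int_0^1 f(t)e^{-2\pi i\epsilon lt}\,dt,\qquad -\lfloor M/2\rfloor\le l\le\lceil M/2\rceil-1,\tag{1.1}$$

where $0<\epsilon\le1$. Generalized sampling asks how large $M$ must be in order to recover $N$ coefficients of $f$ in another orthonormal basis $(w_n)_{n\ge0}$.

### 1.1 Existing approaches to generalized sampling

The least squares method of Adcock and Hansen [3] is governed by the *stable sampling rate*, which depends only on the span of the first $N$ basis functions. For compactly supported wavelets this rate is linear [5]. The reconstruction need not agree with the samples, however.

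Poon [13] analysed a method that does agree with them. Let $U_Mx$ denote the samples (1.1) of $\sum_n x_nw_n$. The method solves

$$\min_{\eta\in\ell^1}\|\eta\|_1\quad\text{subject to}\quad U_M\eta=U_Mx.\tag{1.2}$$

Poon showed that, once $M$ is large enough, every solution $\xi$ satisfies

$$\|\xi-x\|_1\le C\sum_{n\ge N}|x_n|.\tag{1.3}$$

For compactly supported wavelets, and with some restrictions on $\epsilon$, [13, Theorem 2.3] gives two sufficient rates.

1. If the scaling function obeys $|\hat\phi(\omega)|\lesssim(1+|\omega|)^{-\alpha}$ with $\alpha\ge1$, then $M=O(N^{1+1/(2\alpha-1)})$ suffices.
2. Under stronger smoothness assumptions, $M=O(N)$ suffices.

The proof of the first statement applies to every orthonormal basis of the same multiresolution spaces. The experiments in [13] indicate a linear rate for nonsmooth wavelets too. This raises the question of how far the first statement can be improved, and in particular whether (1.2) always works at a constant multiple of the stable sampling rate.

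### 1.2 Main results and overview

We show that it does not. For the Walsh basis, the argument of [13] gives $O(N^2)$, while the stable sampling rate is linear. We prove that along powers of two the true rate is of order $N\ln\ln N$. We find the exact constants for both exact and stable recovery. We then show that, for spline spaces and $\epsilon=1$, the first bound above cannot be improved at all without further assumptions on the basis.

The results are stated in Section 2, and a consequence for compressed sensing is given in Section 3. Sections 4–6 contain the proofs.

### 1.3 Related works

The closest work is [13]. Problem (1.2) is compared with linear methods in [14]. Weighted variants are studied in [1] for point samples and in [2] for Walsh samples. In [2] the Walsh functions form the sampling system, whereas here they form the reconstruction system. We know of no earlier superlinear lower bound for (1.2) in a problem whose stable sampling rate is linear.

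Several of our tools are borrowed. The null space property is standard [10]. The factor $\lambda$ below is half the resolution constant that Adcock and Huybrechs [6] obtained for Fourier extensions, and Lemma 4.3 uses a version of their change of variables. Walsh analysis of carries is familiar in cryptography [15]. Extremal problems for entire functions on two rays appear in [9]. The function (5.4) is, up to an elementary factor and a change of variable, a Coulomb wave function [12, Chapter 33].

### 1.4 Notation

Throughout,
$$N=2^R,\qquad L=\ln R=\ln\ln N+O(1),\qquad \lambda=\frac{\sin(\pi\epsilon/2)}{\epsilon},$$
and limits are taken as $R\to\infty$. Constants denoted by $C$ and $\gamma>0$ in the proofs may depend on fixed parameters, but not on $R$.

Scalars are complex. We write $P_\Delta$ for the coordinate projection onto $\Delta$, and $P_N$ when $\Delta=\{0,\dots,N-1\}$. Let $Z_M\subset\ell^1$ be the kernel of $U_M$, and let $\mathcal T_M$ be the span of the exponentials in (1.1). The *spectrum* of a function on $\mathbb R$ is the support of its Fourier transform $\int f(t)e^{-i\omega t}dt$.

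## 2 Sampling rates of the consistent scheme

Problem (1.2) has a solution by weak-* compactness, since the rows of $U_M$ lie in $c_0$. We consider three quantities.

- $M_{\rm ex}(N)$ is the least $m$ such that, for all $M\ge m$, every $x$ with $x=P_Nx$ is the unique solution of (1.2).
- $M_{\rm st}(N;C)$ is the least $m$ such that, for all $M\ge m$, (1.3) holds for every $x\in\ell^1$ and every solution $\xi$. This is the best value of $m_0$ in [13, Theorem 2.2].
- The null space constant, which is nonincreasing in $M$, is
$$\rho(N,M)=\sup_{0\ne v\in Z_M}\frac{\|P_Nv\|_1}{\|P_N^\perp v\|_1}\in[0,\infty].$$

### 2.1 Main results

If $n=\sum_{i\ge0} n_i2^i$ and $t=\sum_{i\ge0} t_i2^{-i-1}$ are binary expansions, the Walsh–Paley functions are $w_n(t)=(-1)^{\sum n_it_i}$. The first $N$ of them span the step functions on $N$ equal cells.

**Theorem 2.1.** *Let $\epsilon\in(0,1]$ and let $(w_n)$ be the Walsh basis. As $N=2^R\to\infty$,*
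$$M_{\rm ex}(N)\sim\frac{2}{\pi^2}\,\lambda N\ln\ln N,$$
*and for every fixed $C\ge4$,*
$$M_{\rm st}(N;C)\sim\frac{4}{\pi^2}\,\lambda N\ln\ln N.$$

Behind these two thresholds is a limit law for $\rho$.

**Theorem 2.2.** *In the same setting, suppose that $M/(\lambda N\ln\ln N)\to c\in(0,\infty)$.*

*(i) If $c<2/\pi^2$, then $\rho(N,M)\to\infty$.*

*(ii) If $2^s/\pi^2<c<2^{s+1}/\pi^2$ for an integer $s\ge1$, then*
$$\rho(N,M)\to\frac1{2^s-1},$$
*and $\rho(N,M)<1/(2^s-1)$ for all large $N$.*

For an integer $\alpha\ge1$, let $V_j$ be the $2^j$-dimensional space of 1-periodic splines of order $\alpha$ (degree $\alpha-1$) with simple knots at $2^{-j}\mathbb Z$. The Fourier transform of the associated scaling function decays like $|\omega|^{-\alpha}$. Call an orthonormal basis *adapted* if its first $2^j$ elements span $V_j$ for every $j$. For $\alpha=1$, both the Haar and the Walsh bases are adapted.

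**Theorem 2.3.** *Let $\epsilon=1$ and $\alpha\in\mathbb N$. Every adapted basis satisfies*
$$M_{\rm ex}(N)\le M_{\rm st}(N;4)\le C_\alpha N^{1+1/(2\alpha-1)}.$$
*There are an adapted basis and a constant $c_\alpha>0$ for which*
$$M_{\rm ex}(N)\ge c_\alpha N^{1+1/(2\alpha-1)}$$
*for all large $N=2^R$.*

The upper bound here is Poon's argument. The lower bound is the new part.

### 2.2 Discussion

The following outline explains the constants in Theorem 2.1. Shifting a step function by one cell can multiply the $\ell^1$ norm of its Walsh coefficients by about $\ln N$, because of carries in binary addition. A dual certificate must therefore leak less than $1/\ln N$ across certain cell boundaries.

Measured in cell units, the available bandwidth is $\sigma=\pi M/(\lambda N)$. A bounded function of this bandwidth can fall by a factor of about $e^{-\pi\sigma\mu/2}$ over a distance $\mu$ and stay small afterwards, but it can do no better. The certificate thus loses a fraction $\mu=2/(\pi^2c)$ of a cell. Exact recovery needs $\mu<1$. Stable recovery needs $\mu<1/2$, since otherwise $w_0$ and $w_1$ agree up to sign on what remains of the cell.

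Theorem 2.1 is asymptotic. The factor $(2/\pi^2)\ln\ln N$ is below 1 for $N<10^{60}$, so the leading term does not predict the rate at practical sizes.

## 3 Links with compressed sensing

The infinite-dimensional theory of [4] uses a *balancing property*; see also [13, Definition 3.1]. Let $A_M=\epsilon\, U_M^*U_M$. The property implies that $P_NA_MP_N-P_N$ and $P_N^\perp A_MP_N$ both have $\ell^\infty$ operator norm at most $1/8$.

By a Neumann series, every sign pattern on the first $N$ coordinates then extends to a vector in the range of $U_M^*$ whose other entries have modulus at most $1/7$. Hence $\rho(N,M)\le1/7$. By Theorem 2.2, the balancing property for Fourier samples and Walsh functions therefore requires
$$M\ge(8/\pi^2-o(1))\lambda N\ln\ln N.$$

## 4 Preliminary results

### 4.1 The null space property

**Lemma 4.1.** *Suppose that $r<1$ and $\|P_\Delta v\|_1\le r\|P_\Delta^\perp v\|_1$ for all $v\in Z_M$. Then every solution of (1.2) satisfies*
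$$\|\xi-x\|_1\le2\,\frac{1+r}{1-r}\,\|P_\Delta^\perp x\|_1.$$
*If $\rho(N,M)>1$, then $M_{\rm ex}(N)>M$.*

*Proof.* Put $v=\xi-x$. The inequality $\|\xi\|_1\le\|x\|_1$ gives $\|P_\Delta^\perp v\|_1-\|P_\Delta v\|_1\le2\|P_\Delta^\perp x\|_1$, which proves the first claim. For the second, note that $P_Nv$ and $-P_N^\perp v$ have the same samples when $v\in Z_M$. □

### 4.2 Walsh norms and carries

Write
$$\tilde f(n)=\int_0^1fw_n,\qquad \|f\|_A=\sum_n|\tilde f(n)|,\qquad \|f\|_*=\sup_n|\tilde f(n)|.$$
We have $\|fg\|_A\le\|f\|_A\|g\|_A$ and $\|fg\|_*\le\|f\|_A\|g\|_*$. If $f\in C^1[0,1]$, its coefficients with $2^j\le n<2^{j+1}$ have $\ell^2$ norm at most $2^{-j}\|f'\|_\infty$. By Cauchy–Schwarz,

$$\|f\|_A\le\|f\|_\infty+4\|f'\|_\infty.\tag{4.1}$$

Let $\mathbb G_R=\{0,\dots,N-1\}$, with digitwise addition modulo 2, denoted $\oplus$. We identify a function $g$ on $\mathbb G_R$ with the step function $g(\lfloor Nt\rfloor)$, and we extend $g$ to $\mathbb Z$ with period $N$. The $w_n$ with $n<N$ are the characters of $\mathbb G_R$. Both norms are invariant under $\oplus$-translation, and a character times the indicator of a coset has $A$-norm 1.

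For $u$ on $[0,1)$, define $(g\otimes u)((k+t)/N)=g(k)u(t)$. Then

$$\widetilde{g\otimes u}\,(n+mN)=\tilde g(n)\tilde u(m),\qquad 0\le n<N.\tag{4.2}$$

We call $\{mN,\dots,(m+1)N-1\}$ the $m$th *block* of indices.

**Lemma 4.2.** *(i) For $g$ on $\mathbb G_R$ and any integer $d\ne0$,*
$$\|g(\cdot+d)\|_*\le2|d|(R+1)\|g\|_*.$$

*(ii) Let $q=\lfloor R/3\rfloor$ and $D=2^q$, with $R$ large. There are a number $\Lambda\ge R/7$ and a function $\chi$ on $\mathbb G_R$, supported in $[N/2,N/2+N/D]$ and with $|\chi|\le1$, such that*
$$\|\chi(\cdot-d)\|_A=\begin{cases}1,&0\le d<D,\\ \Lambda,&-D\le d<0.\end{cases}$$

*Proof.* (i) Take the least $j\geq 0$ with $2^j\ge|d|$. If $2^j\ge N$, split $\mathbb G_R$ into its $N\le2|d|$ points. Otherwise split it according to $k\bmod2^j$. On each class, adding $d$ changes the last $j$ digits in a fixed way and adds a fixed carry $0$ or $\pm1$ to $\lfloor k/2^j\rfloor$. Adding $1$ is an $\oplus$-translation once the number of trailing ones is fixed. The same holds for $-1$ and trailing zeros.

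Thus $\mathbb G_R$ splits into at most $2|d|(R+1)$ cosets, on each of which $k\mapsto k+d$ is an $\oplus$-translation. Each coset contributes at most $\|g\|_*$.

(ii) Let $r=R-2q$. For $0\le j<2^r$, let $\chi(N/2+Dj)$ be $-1$ raised to the binary digit sum of $j$. Let $\chi=0$ elsewhere. This is a character times the indicator of a coset, so $\|\chi\|_A=1$.

Put $\chi_1=\chi(\cdot+D)$ and $\Lambda=\|\chi_1\|_A$. Both $\chi$ and $\chi_1$ are supported on multiples of $D$. Their shifts by $0,\dots,D-1$ are therefore $\oplus$-translates, which gives the stated identities.

Let $\nu(j)$ be the number of trailing ones of $j$. At $N/2+Dj$, the product $\chi\chi_1$ equals $-(-1)^{\nu(j)}$, except that it vanishes for $j=2^r-1$. On $\mathbb G_r$ we have
$$(-1)^{\nu}=1+2\sum_{i=1}^r(-1)^i\mathbf 1_{\nu\ge i}.$$
There are $2^{b-1}$ characters whose highest active digit is the $b$th digit from the right. At each of them, the coefficient of $(-1)^\nu$ has modulus
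$$2\Big|\sum_{i=b}^r(-1)^i2^{-i}\Big|\ge2^{-b}.$$
Passing from $\mathbb G_r$ to the corresponding coset of $\mathbb G_R$ preserves $A$-norms. Hence $\Lambda\ge\|\chi\chi_1\|_A\ge r/2-1\ge R/7$. □

### 4.3 The sampling space

**Lemma 4.3.** *Fix $0<\lambda'<\lambda<\lambda''$. Supremum norms are taken on $[0,1]$.*

*(i) Every $p\in\mathcal T_M$ satisfies $\|p\|_\infty\le CM^2\|p\|_*$.*

*(ii) On a fixed complex neighbourhood of $1/2$, every $p\in\mathcal T_M$ satisfies*
$$|p(z)|\le C\|p\|_\infty e^{\pi M|\operatorname{Im}z|/\lambda'}.$$

*(iii) For integers $|k|\le M/(2\lambda'')$, the uniform distance from $e^{2\pi ikt}$ to $\mathcal T_M$ is at most $Ce^{-\gamma M}$.*

*Proof.* The average of $p$ over a dyadic interval of length $2^{-j}$ has modulus at most $2^j\|p\|_*$. Taking $2^j$ to be a large multiple of $M^2$, we see that (i) follows from $\|p'\|_\infty\le CM^2\|p\|_\infty$. For $\epsilon=1$, this estimate and (ii) are Bernstein's inequalities, and (iii) is trivial.

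Let $\epsilon<1$. Translate the interval to $[-1/2,1/2]$, and put $\kappa=\sin(\pi\epsilon/2)$ and $\tau=\sin(\pi\epsilon t)/\kappa$. The trigonometric polynomials of degree at most $n$ in $2\pi\epsilon t$ are exactly the functions
$$P(\tau)+\cos(\pi\epsilon t)\,Q(\tau),$$
where $P$ is an even polynomial, $Q$ is an odd polynomial, and both have degree at most $2n$. The space $\mathcal T_M$ contains those with $2n<M$ and is contained in those with $2n\le M$.

Taking even and odd parts bounds $P$ and $Q$ on $[-1,1]$ by $C\|p\|_\infty$. Markov's inequality now gives (i). Bernstein's growth inequality states that
$$|P(\tau)|\le\|P\|_{[-1,1]}\,e^{M|\operatorname{Im}\arcsin\tau|},$$
and likewise for $Q$. This gives (ii), because $t\mapsto\arcsin\tau$ is holomorphic near $0$, is real on the real axis, and has derivative $\pi/\lambda$ at $0$.

For (iii), the inverse map $t=\arcsin(\kappa\tau)/(\pi\epsilon)$ is holomorphic near $[-1,1]$. At $\tau=\cos(\theta+i\beta)$, with $\beta>0$ small,
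$$|\operatorname{Im}t|=\frac{\lambda\beta\,|\sin\theta|}{\pi\sqrt{1-\kappa^2\cos^2\theta}}+O(\beta^2)\le\frac{\lambda\beta}{\pi}+O(\beta^2).$$
Fix a sufficiently small $\beta$. On this Bernstein ellipse, the even function $\cos(2\pi kt)$ and the odd function $\sin(2\pi kt)/\cos(\pi\epsilon t)$ are bounded by $Ce^{(1-\gamma_0)\beta M}$ for some $\gamma_0>0$. Truncating their Chebyshev series in $\tau$ at the largest even degree below $M$ leaves an error $O(e^{-\gamma_0\beta M})$. □

## 5 Proofs of Theorems 2.1 and 2.2

In this section $(w_n)$ is the Walsh basis and $M/(\lambda NL)\to c\in(0,\infty)$.

### 5.1 The lower bound

We first limit how quickly a function of exponential type can recover from being small on a ray.

**Lemma 5.1.** *Let $\sigma,\mu>0$, $Q\ge1$ and $H\ge0$. Let $f$ be entire and satisfy*

- *$|f(z)|\le Qe^{\sigma|\operatorname{Im}z|}$ for $|z|\le T$,*
- *$|f|\le1$ on $[-T,T]$,*
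- *$|f|\le e^{-H}$ on $[0,T]$.*

*Suppose that $|z|+\mu<T$, and write $z=-\mu\sin^2(\zeta/2)$ with $\zeta=\theta+i\beta$ and $0\le\theta\le\pi$. Then*
$$\ln|f(z)|\le\sigma|\operatorname{Im}z|+(\pi-\theta)\Big(\frac{\sigma\mu}2-\frac H\pi\Big)+(H+\ln Q)\sqrt{\frac{2(|z|+\mu)}{T}}.$$

*Proof.* The substitution satisfies
$$|\operatorname{Im}z|=\tfrac\mu2\sin\theta\,|\sinh\beta|,\qquad |z|\le\mu\cosh^2(\beta/2)\le|z|+\mu.$$
Define $\beta_0>0$ by $\mu\cosh^2(\beta_0/2)=T$. The rectangle $0\le\theta\le\pi$, $|\beta|\le\beta_0$ maps into $|z|\le T$. Its side $\theta=0$ maps into $[0,T]$, and its side $\theta=\pi$ maps into $[-T,-\mu]$. On all four sides, the subharmonic function $\ln|f|$ is at most the harmonic function
$$\frac{\sigma\mu}{2}\sin\theta\cosh\beta-H\Big(1-\frac\theta\pi\Big)+(H+\ln Q)\sqrt2\cos\Big(\frac\theta2-\frac\pi4\Big)\frac{\cosh(\beta/2)}{\cosh(\beta_0/2)}.$$
Apply the maximum principle, and use $\cosh\beta\le1+|\sinh\beta|$ and $\sin\theta\le\pi-\theta$. □

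**Proposition 5.2.** *Let $s\ge0$ be an integer and $c<2^{s+1}/\pi^2$. Let $y$ be the Walsh coefficient sequence of*
$$f_y=\Lambda^{-1}\chi(\cdot+1)\otimes2^s\mathbf 1_{[1-2^{-s},1)}.$$
*Then $y$ has $\ell^1$ norm 1 on each of the first $2^s$ blocks and vanishes on the others. Moreover, $\operatorname{dist}_{\ell^1}(y,Z_M)\to0$.*

*Proof.* The first assertion follows from (4.2) and Lemma 4.2. The annihilator of $Z_M$ in $\ell^\infty$ consists of the sequences $\tilde p$ with $p\in\mathcal T_M$. By Hahn–Banach, it suffices to prove that $\int f_yp\to0$ uniformly over $p\in\mathcal T_M$ with $\|p\|_*\le1$.

For such $p$, define the entire function
$$\Phi(z)=\frac1{\Lambda N}\sum_{k=0}^{N-1}\chi(k)\,p\Big(\frac{k+z}N\Big).$$
For integers $-D\le d<D$, we have $\int_0^1\Phi(d+t)u(t)\,dt=\Lambda^{-1}\int p\cdot(\chi(\cdot-d)\otimes u)$. Consequently
$$\int f_yp=2^s\int_{-2^{-s}}^0\Phi,$$
and

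$$\|\Phi(d+\cdot)\|_*\le\begin{cases}1/\Lambda,&0\le d<D,\\1,&-D\le d<0.\end{cases}\tag{5.1}$$

Choose $c'$ with $c<c'<2^{s+1}/\pi^2$, and set $\sigma=\pi c'L$. For $k\in\operatorname{supp}\chi$ and $|z|\le D$, the points $(k+z)/N$ tend uniformly to $1/2$. Lemma 4.3, with $\lambda'$ close to $\lambda$, gives
$$|\Phi(z)|\le CM^2e^{\sigma|\operatorname{Im}z|},\qquad|z|\le D.$$

We next convert (5.1) into pointwise bounds. Fix $\varphi\in C^1(\mathbb R)$, supported in $[0,1]$, with $\int\varphi=1$ and $\int t\varphi=\int t^2\varphi=0$. For $0<\delta\le1$, put
$$\Phi_\delta(z)=\int\Phi(z+\delta t)\varphi(t)\,dt.$$
Let $T=D-1$. By (4.1) and (5.1), we have $|\Phi_\delta|\le C_0\delta^{-2}$ on $[-T,T]$ and $|\Phi_\delta|\le C_0\delta^{-2}/\Lambda$ on $[0,T]$. Thus Lemma 5.1 applies to $\delta^2\Phi_\delta/C_0$, with $Q=CM^2$ and any $0\le H\le L-\ln7$. Its last term tends to zero for bounded $z$ and $\mu$, since $H+\ln Q=O(R)$ and $T\asymp2^{R/3}$.

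First take $H=0$ and $\mu=1/\sigma$. This gives $|\Phi_\delta(z)|\le C\delta^{-2}e^{\sigma|\operatorname{Im}z|}$ for $|z|\le5$. Cauchy's estimate then gives $|\Phi_\delta'''|\le C\sigma^3\delta^{-2}$ on $[-4,4]$.

Smoothing $\Phi_\delta$ at scale $\delta/2$ produces the same function as smoothing $\Phi_{\delta/2}$ at scale $\delta$. By Taylor's formula and the vanishing moments of $\varphi$, this function is within $C\sigma^3\delta$ of both $\Phi_\delta$ and $\Phi_{\delta/2}$ on $[-1,0]$. Summing over the scales $\delta,\delta/2,\dots$, we obtain

$$|\Phi-\Phi_\delta|\le C\sigma^3\delta\quad\text{on }[-1,0].\tag{5.2}$$

Now take $H=L-\ln7$, and fix $\mu$ with $2^{-s}<\mu<2/(\pi^2c')$. Then $\sigma\mu/2-H/\pi$ is a negative multiple of $L$, up to $O(1)$. For $z\in[-2^{-s},0]$, the number $\pi-\theta$ is bounded away from zero. Hence, for some $\gamma>0$,
$$|\Phi_\delta|\le C\delta^{-2}R^{-3\gamma}\quad\text{on }[-2^{-s},0].$$
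With $\delta=R^{-\gamma}$, this and (5.2) give $|\Phi|\le CL^3R^{-\gamma}\to0$ on that interval. □

### 5.2 Bandlimited functions with little leakage

Fix an integer $s\ge1$ and suppose that $c>2^s/\pi^2$. Choose a negative power of two, $h\le2^{-s}$, such that
$$\mu:=2^{1-s}-h>\frac{2}{\pi^2c}.$$
Then choose $a\ge b>0$ with

$$\pi\mu a>1,\qquad 2(a+b)<\pi c.\tag{5.3}$$

A *grid interval* is an interval $[jh,(j+1)h)$ with $j\in\mathbb Z$. A function $f$ depending on $R$ is *negligible on* a set $X$ if there is $\gamma>0$ such that, for every $j$,
$$\sup_{t\in X}R^{1+\gamma}(1+|t|)^j|f(t)|\to0.$$
Multiplication by a function of size at most a fixed power of $L$ preserves this property.

**Lemma 5.3.** *There is a fixed power of two $B\ge4$ with the following property. Let $u$ be a fixed function that is constant on grid intervals and supported in $[\mu,B-\mu]$. For large $R$ there is $u^\sharp\in L^1(\mathbb R)$ such that*

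*(i) its spectrum lies in $[-2(a+b)L,\,2(a+b)L]$;*

*(ii) $u^\sharp-u$ has integral zero on every grid interval;*

*(iii) $\|u^\sharp-u\|_{L^1}\to0$, and $u^\sharp$ is negligible outside $[0,B]$.*

*Proof. Step 1: a cardinal function.* Let $J$ be the largest even integer with $J\pi/h\le bL$, and put
$$S(t)=\Big(\frac{\sin(\pi t/h)}{\pi t/h}\Big)^J.$$
Its spectrum lies in $[-bL,bL]$. It equals 1 at $0$ and vanishes at the other grid points. Comparison with the case $J=2$ gives
$$S\ge0,\qquad \sum_jS(t-jh)\le1,\qquad \int S\le h.$$

Since $J\asymp L$, for each $\delta>0$ the integral of $S+|S'|$ over $|t|\ge\delta$ is $O(R^{-\gamma})$ for some $\gamma>0$. The function $S$ is monotone on $[0,h]$, so $\|S'\|_{L^1}\le C$. Finally,
$$S+|S'|\le CJ\Big(\frac h{\pi|t|}\Big)^{J-1}\qquad(|t|\ge h).$$
We can therefore fix $B$ so large that $S$ and $S'$ are negligible on $|t|\ge B/2$.

*Step 2: a kernel with fast decay on one side.* Define

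$$F(t)=\int_{-1}^1\exp\Big(iaL\big[t\tau-\mu(\operatorname{artanh}\tau-\tau)\big]\Big)\,d\tau.\tag{5.4}$$

On $\mathbb R$ this function is real and bounded by 2. Its spectrum lies in $[-aL,aL]$. Substituting $\tau=\tanh\omega$ gives
$$F(t)=\int_{\mathbb R}\exp\Big(iaL\big[(t+\mu)\tanh\omega-\mu\omega\big]\Big)\operatorname{sech}^2\omega\,d\omega.$$
For $t\le-\mu$, move the contour to $\operatorname{Im}\omega=-\theta$, where $0<\theta<\pi/2$. On this line $\operatorname{Im}\tanh\omega\le0$, so $|F(t)|\le C_\theta e^{-a\mu\theta L}$. Taking $\theta$ close to $\pi/2$ and using (5.3), we get
$$F(t)^2\le CR^{-1-\gamma}\qquad(t\le-\mu).$$

We also need $F$ not to be too small near $0$. The function $S$ is the characteristic function of a sum $X$ of $J$ independent uniform variables on $[-\pi/h,\pi/h]$. Put $Y=X/(aL)$. Then $|Y|\le1$ and $\mathbb EY^2=O(1/L)$, so $L(\operatorname{artanh}Y-Y)\to0$ in probability. By Fourier inversion,
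$$\int FS=\frac{2\pi}{aL}\,\mathbb E\,e^{-iaL\mu(\operatorname{artanh}Y-Y)}=\frac{2\pi+o(1)}{aL}.$$
Cauchy–Schwarz now gives $\int F^2S\ge C^{-1}L^{-2}$.

Set $K=F^2S/\int F^2S$. This is a probability density with spectrum in $[-(2a+b)L,(2a+b)L]$. It satisfies $K\le CL^2S$, so its mass concentrates at $0$. It is negligible on $(-\infty,-\mu]$ and on $[B/2,\infty)$.

*Step 3: exact integrals outside $[\mu,B-\mu]$.* Let $I\subset[\mu,B-\mu]$ be a grid interval. Put $k=h^{-1}\mathbf 1_I*K$ if $I\subset[0,B/2]$, and use $K(-\cdot)$ in place of $K$ otherwise. Then $k\to h^{-1}\mathbf 1_I$ in $L^1$, and $k$ is negligible outside $(0,B)$.

Let $G_0(t)=\int_{-\infty}^tk$. Then $G_0$ is negligible on $(-\infty,0]$, and $1-G_0$ is negligible on $[B,\infty)$. Define
$$\Sigma_-=\sum_{jh\le\mu}S(\cdot-jh),\qquad\Sigma_+=\sum_{jh\ge B-\mu}S(\cdot-jh),$$
$$G=G_0-G_0\Sigma_-+(1-G_0)\Sigma_+.$$
The function $G$ equals 0 at the grid points $t\le\mu$ and equals 1 at the grid points $t\ge B-\mu$. Its derivative

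$$G'=k-k(\Sigma_-+\Sigma_+)-G_0\Sigma_-'+(1-G_0)\Sigma_+'\tag{5.5}$$

therefore has integral zero on every grid interval outside $[\mu,B-\mu]$. Its spectrum is as required in (i).

We have $0\le\Sigma_\pm\le1$, and $|\Sigma_\pm'|\le bL$ by Bernstein's inequality. Also $\Sigma_+'$ is negligible on $(-\infty,0]$ and $\Sigma_-'$ is negligible on $[B,\infty)$. Hence every term of (5.5) is negligible outside $[0,B]$.

We claim that $G'\to h^{-1}\mathbf 1_I$ in $L^1$. First, $k\Sigma_\pm\to0$ in $L^1$, because $\Sigma_\pm\to0$ pointwise in the interior of $I$. Next, for each $\delta>0$,
$$\int_0^B|\Sigma_-'|\le C,\qquad\int_{\mu+\delta}^B|\Sigma_-'|\to0,\qquad\sup_{[0,\mu+\delta]}G_0\le\frac\delta h+o(1).$$
Thus $G_0\Sigma_-'\to0$ in $L^1[0,B]$. The last term of (5.5) is treated symmetrically, and the claim follows.

*Step 4: exact integrals inside $[\mu,B-\mu]$.* Write $G_I$ for the function constructed from $I$. As $I$ and $I'$ range over the grid intervals in $[\mu,B-\mu]$, the matrix $(\int_{I'}G_I')$ has fixed size and tends to the identity. Inverting it gives a linear combination $u^\sharp$ of the $G_I'$ with the same grid integrals as $u$. Its coefficients tend to $\int_Iu$, which gives (iii). □

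### 5.3 The upper bound

**Proposition 5.4.** *Let $s\ge1$, $c>2^s/\pi^2$ and $r_s=1/(2^s-1)$. Let $\Delta$ be the $m$th block, where $m\in\{0,1\}$. For large $R$,*
$$\|P_\Delta v\|_1\le r_s\big(1-C^{-1}N^{-1/2}\big)\|P_\Delta^\perp v\|_1\qquad\text{for all }v\in Z_M.$$

*Proof.* We use the parameters of Section 5.2 and put $N_1=N/h$. Given $v\in Z_M$, choose $g$ on $\mathbb G_R$ such that
$$\|g\|_*\le1,\qquad\sum_{n<N}\tilde g(n)v_{n+mN}=\|P_\Delta v\|_1.$$
All estimates below are uniform in $g$.

*Step 1: a piecewise constant certificate.* On $[0,1)$, let
$$u=r_s\big(h^{-1}\mathbf 1_{[\mu,\mu+h)}+2^s\mathbf 1_{[2^{1-s},1)}\big).$$
This function has mass $r_s$ on each dyadic interval of length $2^{-s}$ except the first, where it vanishes. Hence $\tilde u(0)=1$ and $\tilde u(j)=-r_s$ for $0<j<2^s$. For $j\ge2^s$ only the first summand contributes, so $|\tilde u(j)|\le r_s$.

Put $u_0=u$, $u_{B-1}=u(1-\cdot)$, and $u_i=1$ for $0<i<B-1$. Define
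$$p_0\big((k+t)/N\big)=g(k)\,u_{k\bmod B}(t)\,w_m(t),\qquad 0\le t<1.$$

Suppose first that $m=0$. The coefficients of $p_0$ on block 0 are the $\tilde g(n)$. Since $w_j(1-t)=\pm w_j(t)$ almost everywhere, its coefficients on block $j\ge1$ are those of
$$\tilde u(j)\,g\cdot(\mathbf 1_{\Gamma_0}\pm\mathbf 1_{\Gamma_1}),$$
where $\Gamma_0=\{k\equiv0\bmod B\}$ and $\Gamma_1=\{k\equiv-1\bmod B\}$. The union $\Gamma_0\cup\Gamma_1$ is a subgroup of $\mathbb G_R$, and the character $(-1)^k$ separates its two parts. Thus $\|\mathbf 1_{\Gamma_0}\pm\mathbf 1_{\Gamma_1}\|_A=1$, and these coefficients have modulus at most $r_s$.

For $m=1$, the factor $w_1$ merely exchanges blocks $j$ and $j\oplus1$. In both cases $\tilde p_0$ agrees with $\tilde g$ on $\Delta$, is bounded by $r_s$ off $\Delta$, and vanishes for $n\ge N_1$.

*Step 2: a trigonometric certificate.* For $0\le i<B$, let $U_i(t)=(u_iw_m)(t-i)$ on $[i,i+1)$, and let $U_i=0$ elsewhere. Lemma 5.3 applies to each $U_i$. Define
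$$p(t)=\sum_{j\in\mathbb Z}\sum_{i=0}^{B-1}g(Bj+i)\,U_i^\sharp(Nt-Bj).$$
This function is 1-periodic. By Lemma 5.3(i), it is a trigonometric polynomial of degree at most $(a+b)NL/\pi$. By (5.3), this degree is at most $M/(2\lambda'')$ for a fixed $\lambda''>\lambda$. The Fourier coefficients of $p$ are $O(N)$, since $|g|\le N$.

The same formula with $U_i$ in place of $U_i^\sharp$ gives $p_0$. By Lemma 5.3(ii), the Walsh coefficients of $p-p_0$ vanish for $n<N_1$.

To bound the others, put $E_i=U_i^\sharp-U_i$ and $g_i(j)=g(Bj+i)$. The function $g_i$ on $\{0,\dots,N/B-1\}$ is the restriction of $g$ to a coset of index $B$, so $\|g_i\|_*\le B$. Using tensor products with $N/B$ cells, we have
$$p-p_0=\sum_i\sum_{d\in\mathbb Z}g_i(\cdot-d)\otimes E_i\big(B(\cdot+d)\big).$$
Now (4.2), Lemma 4.2(i) and Lemma 5.3(iii) give
$$\|p-p_0\|_*\le\sum_i\Big(\int_0^B|E_i|+2(R+1)\sum_{d\ne0}|d|\int_{Bd}^{B(d+1)}|E_i|\Big)=:\delta_R\to0.$$

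*Step 3: testing against $v$.* Let $f=\sum_n v_nw_n$. Then $\|f\|_\infty\le\|v\|_1$, and $f$ annihilates $\mathcal T_M$. By Lemma 4.3(iii), its ordinary Fourier coefficients satisfy

$$|\hat f(k)|\le Ce^{-\gamma M}\|v\|_1,\qquad|k|\le M/(2\lambda'').\tag{5.6}$$

Write $v=P_\Delta v+v'+v''$, where $v''=P_{N_1}^\perp v$. Since $\int fp=\sum_n v_n\tilde p(n)$, Steps 1 and 2 yield

$$\|P_\Delta v\|_1\le r_s\|v'\|_1+\delta_R\|v''\|_1+CMNe^{-\gamma M}\|v\|_1.\tag{5.7}$$

The function $f_1=\sum_{n<N_1}v_nw_n$ is a step function on $N_1$ equal cells. Discrete Parseval and the inequality $\sin\theta/\theta\ge2/\pi$ for $|\theta|\le\pi/2$ give
$$\sum_{-N_1/2<k\le N_1/2}|\hat f_1(k)|^2\ge\frac4{\pi^2}\|f_1\|_{L^2}^2.$$
For large $R$, (5.6) covers these frequencies. Therefore
$$\|f_1\|_{L^2}\le C\|v''\|_1+C\sqrt N e^{-\gamma M}\|v\|_1.$$
As $\|v\|_1\le\sqrt{N_1}\,\|f_1\|_{L^2}+\|v''\|_1$, it follows that

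$$\|v\|_1\le C\sqrt N\,\|v''\|_1.\tag{5.8}$$

The last two terms of (5.7) thus total at most $(r_s/2)\|v''\|_1$ for large $R$. We conclude that
$$\|P_\Delta v\|_1\le r_s\big(\|P_\Delta^\perp v\|_1-\tfrac12\|v''\|_1\big).$$
A second use of (5.8) completes the proof. □

### 5.4 Completion of the proofs

*Proof of Theorem 2.2.* If $s\ge0$ and $c<2^{s+1}/\pi^2$, Proposition 5.2 provides $v\in Z_M$ with $\|P_Nv\|_1\to1$ and $\|P_N^\perp v\|_1\to2^s-1$. The case $s=0$ proves (i). The case $s\ge1$ gives the lower bound in (ii). The strict upper bound in (ii) is Proposition 5.4 with $m=0$. □

*Proof of Theorem 2.1.* Take $M=\lfloor c\lambda NL\rfloor$ with $R$ large. We have $\rho(N,M)>1$ if $c<2/\pi^2$, and $\rho(N,M)<1$ if $c>2/\pi^2$. Lemma 4.1 and the monotonicity of $\rho$ give the asymptotics of $M_{\rm ex}$.

If $c>4/\pi^2$, then $\rho(N,M)<1/3$. By Lemma 4.1, (1.3) holds with $C=4$ for this $M$ and all larger ones.

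Finally, let $2/\pi^2<c<4/\pi^2$. Take $y$ from Proposition 5.2 with $s=1$, and let $y^1$ be its restriction to block 1. Choose $v\in Z_M$ with $\|v-y\|_1\to0$, and put $x=v-y^1$. Then $x$ and $-y^1$ have the same samples. Proposition 5.4 with $s=m=1$, together with Lemma 4.1, shows that $\xi=-y^1$ is the unique solution of (1.2). But
$$\|\xi-x\|_1=\|v\|_1\to2,\qquad\|P_N^\perp x\|_1\le\|v-y\|_1\to0.$$
So (1.3) fails for every fixed $C$. Letting $c$ approach $4/\pi^2$ from both sides proves the result. □

## 6 Proof of Theorem 2.3

Let $\phi$ and $\psi$ be the orthonormal spline scaling function and wavelet of order $\alpha$ [8, Section 5.4]. They satisfy
$$|\hat\phi(\omega)|=\Big|\frac{\sin(\omega/2)}{\omega/2}\Big|^\alpha E(\omega)^{-1/2},\qquad|\hat\psi(\omega)|^2=|\hat\phi(\omega/2)|^2-|\hat\phi(\omega)|^2,$$
where $E$ is smooth, even, positive and $2\pi$-periodic, with $E(0)=1$. In particular, $|\hat\psi(\omega)|\le C\min(|\omega|,|\omega|^{-\alpha})$.

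Write $e_k(t)=e^{2\pi ikt}$. The functions
$$\phi_{j,r}=\sum_{k\equiv r\ (\mathrm{mod}\ 2^j)}\hat\phi(2\pi k/2^j)\,e_k,\qquad0\le r<2^j,$$
form an orthonormal basis of $V_j$. Replacing $\phi$ by $\psi$ gives an orthonormal basis of $W_j=V_{j+1}\ominus V_j$. Let $Q_j$ be the orthogonal projection onto $W_j$.

*The upper bound.* Let $M\ge N$ and $v\in Z_M$. The function with coefficients $v$ has no frequencies $|k|<M/2$. Cauchy–Schwarz in each residue class modulo $N$ gives
$$\|P_Nv\|_2\le C(N/M)^{\alpha-1/2}\|v\|_2.$$
For $M\ge C_\alpha N^{1+1/(2\alpha-1)}$ with $C_\alpha$ large enough, this implies $\|P_Nv\|_1\le\|v\|_1/4$. Thus $\rho(N,M)\le1/3$, and Lemma 4.1 applies.

*The lower bound.* Fix a small $\kappa>0$. For $R\ge1$, put $K=K_R=\lceil\kappa N^{1/(2\alpha-1)}\rceil$ and
$$f_R=a_R^{-1}\sum_{K\le i<2K}\hat\phi\big((2i+1)\pi\big)\,e_{(2i+1)N/2},$$
where $a_R>0$ is chosen so that $\|f_R\|_{L^2}=1$. Then $a_R\asymp K^{1/2-\alpha}$. All frequencies of $f_R$ lie in $(KN,2KN)$, so its samples vanish for $M=2KN$.

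The projection of $f_R$ onto $V_R$ is $a_R\phi_{R,N/2}$. Its projection onto $V_{R-1}$ is zero, because its frequencies are nonzero multiples of $N/2$ and $\phi_{R-1,0}$ is constant. Hence
$$\|Q_{R-1}f_R\|_{L^2}=a_R.$$
For $j\ge R$, Cauchy–Schwarz in each residue class modulo $2^j$ gives
$$\|Q_jf_R\|_{L^2}^2\le\begin{cases}C\,(2^j/KN)^{2\alpha-1},&2^j\le KN,\\C\,(KN/2^j)^2,&2^j>KN.\end{cases}$$
Therefore $\sum_{j\ge R}\|Q_jf_R\|_{L^2}\le C$, with $C$ independent of $R$ and $\kappa$.

For $1\le R\le j+1$, every frequency of $Q_jf_R$ is congruent to $2^{R-1}$ modulo $2^R$. These classes are disjoint, so $Q_jf_1,\dots,Q_jf_{j+1}$ are mutually orthogonal.

We now choose an orthonormal basis of $W_j$. Begin with the nonzero vectors among $Q_jf_1,\dots,Q_jf_j$, normalized. Their orthogonal complement in $W_j$ has dimension at least $2^j-j\ge2^{j-1}$ and contains $Q_jf_{j+1}$. In this complement, take an orthonormal basis in which all coordinates of $Q_jf_{j+1}$ have the same modulus. The constant function, followed by these bases of $W_0,W_1,\dots$, is an adapted basis.

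Let $v$ be the coefficient sequence of $f_R$ in this basis. For large $R$,
$$\|P_Nv\|_1\ge2^{R/2-1}a_R\ge C^{-1}\kappa^{1/2-\alpha},\qquad\|P_N^\perp v\|_1=\sum_{j\ge R}\|Q_jf_R\|_{L^2}\le C.$$
If $\kappa$ is small enough, then $\rho(N,2KN)>1$. By Lemma 4.1,
$$M_{\rm ex}(N)>2KN\ge2\kappa N^{1+1/(2\alpha-1)}.\qquad\square$$

## 7 Concluding remarks

The sampling rate of least squares is determined by the reconstruction spaces, while that of consistent $\ell^1$ minimization also depends on the bases chosen within them. For piecewise constant functions and $\epsilon=1$, least squares needs $N$ samples. On the same spaces, the consistent scheme needs order $N\ln\ln N$ samples in the Walsh basis, and order $N^2$ in the worst adapted basis.

These lower bounds do not apply to the wavelet bases themselves. They show that a proof of a linear rate for nonsmooth wavelets, as suggested by the experiments in [13], must use properties of the individual basis functions, such as their localization. We have not determined the behaviour of $\rho$ at the critical ratios $c=2^s/\pi^2$. Nor have we treated other wavelet packet bases [7], or spaces such as polynomials, for which least squares already needs superlinearly many samples [11].
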